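# Powered Gradients Break AdamW's Dimension Barrier in One-Pass Learning of Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

GradPower (Wang et al., 2025) raises each entry of the mini-batch gradient to a signed power $p$ before the optimizer sees it. We prove that, on sparse targets, every fixed $p>1$ lowers the **exponent** of the sample complexity. No choice of learning-rate schedule, weight decay, $\epsilon$ or batch size lets AdamW match this gain. Throughout, training is one-pass, and the momentum parameters are fixed with $\beta_1^2<\beta_2$ or $\beta_1=0$.

Our main result is a barrier for any network with a linear first layer and any loss. Suppose the $d$ input entries are independent, symmetric and sub-Gaussian, with unit variance and bounded density. Consider a first-layer neuron whose backpropagated signal keeps the same order of magnitude. After $T$ steps of batch size $B$, it cannot have acquired alignment with a given direction unless $TB^{\max(p,1)}\gtrsim d$, up to logarithms.

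The barrier is sharp. For Gaussian $s$-sparse regression with the absolute loss and $p\ge1$, tuned AdamW with GradPower needs $\widetilde\Theta(s^{1-1/p}d^{1/p})$ samples for constant accuracy, while tuned AdamW needs $\widetilde\Theta(d)$. We also determine the number of steps at every batch size. Finally, for fixed-width networks with a zero-initialized first layer, batch size $B\gg d^{1/p}$ removes the effect of irrelevant Gaussian inputs over any fixed number of steps, with either AdamW or Muon as the base optimizer.

## 1 Introduction

A new pre-training optimizer faces two standard doubts. Its advantage may disappear once the baseline is tuned, and it may fade as the model grows. GradPower is a clean test case, because it changes AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) only through the entrywise map
$$\varphi_p(z)=|z|^p\operatorname{sign}(z).$$
Wang et al. (2025) call the resulting method **AdamWPower**. They report that $p=1.2$ lowers the terminal loss of language models across scales, that the best power depends on the batch size, and that the transformation also helps Muon.

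Their high-noise theory improves an upper bound for Adagrad by a constant factor, and its examples use uniform or two-point noise. Noise averaged over a large batch is close to Gaussian, and comparing upper bounds cannot show that the baseline is slow. We therefore ask:

> *Under actual mini-batch noise, can a fixed power outperform tuned AdamW by a factor that grows with the dimension, and how large can that factor be?*

The main obstacle is the lower bound. SGD moves each first-layer neuron within the span of the inputs seen so far, which forces $\Omega(d)$ samples. AdamW leaves that span at its first step. Symmetry arguments cannot separate the two methods either, since both are equivariant under signed permutations. **Our contributions** are as follows.

- **A barrier for AdamW and AdamWPower (Theorem 4.2).** Under the input and momentum assumptions above, we bound the alignment of a first-layer neuron simultaneously over all backpropagated signals, schedules, weight decays and values of $\epsilon$. When the signals have comparable norms across steps, a batch is worth at most about $B^{\max(p,1)}$ samples. In that case AdamW needs $\Omega(d/\log d)$ samples, even for a target that depends on one coordinate.

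- **A matching batch-size law (Theorem 4.3).** For Gaussian $s$-sparse regression with the absolute loss, the signal condition holds automatically. For $p\ge1$, the optimally tuned number of steps to constant accuracy is
$$T^\star(B)=\widetilde\Theta\left(1+\frac{d}{B\,(1+B/s)^{p-1}}\right).\tag{1}$$
At $p=1.2$ and fixed $s$, the sample complexity falls from $\widetilde\Theta(d)$ to $\widetilde\Theta(d^{5/6})$.

- **Default hyperparameters and other optimizers (Sections 4.4 and 4.5).** For fixed sparsity, the exponent $1/p$ is attained with any fixed $\epsilon>0$ and a constant learning rate, including under the logistic loss. Over a fixed number of steps, the same noise suppression holds in fixed-width networks and with Muon.

**Notations.** We write $\mathrm{EMA}_\beta(a_{1:t})=\sum_{\tau\le t}\beta^{t-\tau}a_\tau/\sum_{\tau\le t}\beta^{t-\tau}$, with $0^0=1$. The weight of $a_\tau$ lies between $(1-\beta)\beta^{t-\tau}$ and $\beta^{t-\tau}$. The norm $\|\cdot\|$ is Euclidean, $\cos(w,\theta)$ is the cosine of the angle between two vectors, and $0/0=0$. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $p,\beta_1,\beta_2$ and the constant $K_0$ below. The dimension $d$ exceeds such a constant, and $\widetilde\Theta$ hides powers of $\log d$.

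## 2 Related Works

**Power transformations of the gradient.** The sign-power map appears in the Powerball method (Yuan et al., 2016), and Baiesi (2019) combined it with Adam. Both focus on $p<1$. PowerStep (Lu et al., 2026) applies a power at most one after momentum. Smirnova & Kravatskiy (2026) show that taking signs before Muon can give an ascent direction. Our gain occurs only for $p>1$, the regime proposed by Wang et al. (2025).

**Lower bounds on sparse targets.** Span and rotation-invariance arguments go back to Kivinen et al. (1997) and Ng (2004); see also Warmuth et al. (2024). They do not cover Adam. Li et al. (2021) obtain bounds for Adam from permutation equivariance, which cannot distinguish it from its powered version. Levy & Duchi (2019) show that linear preconditioning is suboptimal in sparse geometries. Barzilai & Shamir (2026) prove limitations of SGD on multi-index models. To our knowledge, Theorem 4.2 is the first nearly linear barrier for mini-batch AdamW that applies to a fixed sparse direction and is uniform over losses and schedules. Its proof uses two standard tools: the contraction principle for random signs, and the small-ball method (Mendelson, 2015).

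**Nonlinear shrinkage and batch size.** Suppressing small noisy coordinates is the idea behind thresholding (Donoho & Johnstone, 1994). The $p$-norm algorithms (Gentile, 2003) apply a power after accumulating gradients. Dedicated sparse estimators need only $O(s\log d)$ samples, so our results concern what these optimizers can do and give no new statistical rate. At $p=1$, Equation (1) has the critical-batch-size form of McCandlish et al. (2018). For $p>1$, the return to batching is superlinear.

## 3 The One-Pass Setting

**A unified view of the first layer.** At step $t$, a network receives a fresh batch $X_t\in\mathbb R^{B\times d}$, with columns $X_{t,i}$. The total number of samples is $N=BT$. Let $w\in\mathbb R^d$ be a neuron in a linear first layer. By the chain rule, its mini-batch gradient is
$$g_t=\tfrac1B X_t^\top r_t,\qquad r_t\in\mathbb R^B.\tag{2}$$
The **backpropagated signal** $r_t$ contains all dependence on the labels, the loss and the other parameters. Global-norm clipping before the power only rescales $r_t$.

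**Algorithm 1 (AdamWPower; Wang et al., 2025).** For $t=1,\dots,T$, compute entrywise
$$h_t=\varphi_p(g_t),\qquad \hat m_t=\mathrm{EMA}_{\beta_1}(h_{1:t}),\qquad \hat v_t=\mathrm{EMA}_{\beta_2}(h^2_{1:t}),$$
$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad w_t=(1-\lambda\eta_t)w_{t-1}-\eta_tu_t.$$
The choice $p=1$ gives AdamW with bias correction.

**Assumption 3.1 (Inputs).** The entries of $X_1,\dots,X_T$ are independent and symmetric, with variance one. Their sub-Gaussian norms and their densities are bounded by $K_0$.

**Assumption 3.2 (Hyperparameters).** The parameters $\beta_1,\beta_2\in[0,1)$ are fixed, and either $\beta_1^2<\beta_2$ or $\beta_1=0$. The remaining parameters satisfy $\epsilon,\lambda,\eta_t\ge0$ and $\lambda\eta_t\le1$.

Assumption 3.2 includes $(0.9,0.95)$, $(0.9,0.999)$, RMSprop and signSGD. The parameters $\epsilon,\lambda,\eta_t,B,T$ may depend arbitrarily on $d$.

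## 4 Theoretical Results

### 4.1 An Illustrative Case Study

**Example 4.1.** Suppose one gradient coordinate is of order $1$, while the others are centered noise of order $B^{-1/2}$. Powering leaves the signal of order $1$ and reduces each noise entry to order $B^{-p/2}$. After summing $T$ gradients, the signal has squared norm of order $T^2$, and the noise has squared norm of order $dTB^{-p}$. The signal dominates once $TB^p\gg d$.

This calculation is only a guide. It ignores the adaptive denominator and the feedback from weights to gradients. The next theorem accounts for both.

### 4.2 The Dimension Barrier

For nonzero signals $r_1,\dots,r_T$, define
$$\sigma=\frac{\max_t\|r_t\|}{B},\qquad \Lambda=\frac{\max_t\|r_t\|}{\min_t\|r_t\|},\qquad \kappa=\max\Big\{1,\ \max_{t,i}\frac{g_{t,i}^2}{\sigma^2}\Big\}.$$
Here $\sigma$ is the noise level of a coordinate unrelated to the signal, and $\Lambda$ is the dynamic range of the signal. The quantity $\kappa$ is the largest observed signal-to-noise ratio.

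**Theorem 4.2 (Dimension barrier).** *Suppose Assumptions 3.1 and 3.2 hold, $p>0$ and $N\le d$. Fix a unit vector $\theta$ and an initialization $w_0$. With probability at least $1-d^{-10}$ over the inputs, the following holds simultaneously for all nonzero $r_1,\dots,r_T$ and all admissible $\epsilon,\lambda,(\eta_t)$. We have $\kappa\le C(B+\log d)$ and*
$$\cos^2(w_T,\theta)\le 8\cos^2(w_0,\theta)+C\Lambda^{2p}\,\Gamma\,\frac{N\log d}{d},\qquad \Gamma:=\min\Big\{\kappa^{(p-1)_+},\Big(1+\frac{\epsilon}{\sigma^p}\Big)^2\Big\}.\tag{3}$$

The proof is in Appendix A. The signals and the tuning may even be chosen after seeing all the data. A union bound extends the result to many neurons. When $\Lambda$ is bounded, there are three consequences.

- **For $p\le1$, there is no gain.** Here $\Gamma=1$, so acquiring constant alignment takes $\Omega(d/\log d)$ samples.
- **For $p>1$, the gain is at most about $B^{p-1}$.** Acquiring constant alignment requires $TB^p\gtrsim d$, up to logarithms.
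- **The gain requires $\epsilon$.** If $\epsilon\lesssim\sigma^p$, then $\Gamma=O(1)$ for every power. The denominator then scales the suppressed noise back up.

**The role of $\Lambda$.** Some dependence on $\Lambda$ is unavoidable in a statement about arbitrary signals. Take $\beta_1=0<\beta_2$, $\epsilon=0$, $B=T=2$, $w_0=0$ and $\eta_1=0<\eta_2$. Let $r_1$ be orthogonal to $X_{1,1}$, keep $r_2$ fixed, and send $\|r_1\|\to\infty$. The second moment freezes every coordinate except the first, so $w_2$ aligns with the first axis.

### 4.3 Influence of Batch Size

Consider the regression problem
$$x\sim\mathcal N(0,I_d),\qquad y=\langle\theta,x\rangle+\xi,\qquad \text{loss }|\langle w,x\rangle-y|,\qquad w_0=0,\tag{R}$$
where $\|\theta\|=1$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Here $r_t\in\{\pm1\}^B$, so $\Lambda=1$ under every tuning.

**Theorem 4.3 (Batch-size law).** *Consider (R) under Assumption 3.2.*

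**(a)** *Let $p>0$. Fix any unit $\theta$ and any admissible $\epsilon,\lambda,(\eta_t)$. If*
$$N\big(\log d+B\|\theta\|_\infty^2\big)^{(p-1)_+}\le \frac{c\,d}{\log d},$$
*then $\|w_T-\theta\|\ge0.9$ with probability at least $1-d^{-8}$.*

**(b)** *Let $p\ge1$, $s\le d$, $B\ge1$ and $\delta\in[1/d,1/2]$. There are a value of $\epsilon$ and a schedule, with $\lambda=0$ and*
$$T\le C(\log d)^{p+4}\left(1+\frac{d}{B\delta^2\,(1+B\delta^2/s)^{p-1}}\right),$$
*such that, for every $s$-sparse unit $\theta$, $\|w_T-\theta\|\le\delta$ with probability at least $1-d^{-8}$.*

The proof is in Appendix B. Apply (a) to a vector with $s$ entries equal to $s^{-1/2}$, and apply (b) with $\delta=1/2$. This gives Equation (1) for the worst $s$-sparse target. Minimizing $BT^\star(B)$ over $B$ gives
$$N^\star=\widetilde\Theta\big(s^{1-1/p}d^{1/p}\big),\qquad\text{attained at }B\asymp s(d/s)^{1/p}.$$
The advantage over tuned AdamW is therefore $(d/s)^{1-1/p}$, up to logarithms.

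Part (b) takes $\epsilon$ large enough to dominate the denominator. The next subsection allows any fixed $\epsilon>0$ when $s$ is fixed.

### 4.4 Results on General Networks

Consider a loss $\ell(Wx,a,y)$, where $W\in\mathbb R^{m\times d}$ is the first layer and $a$ collects the remaining parameters. Start from $W_0=0$ and a fixed $a_0$. We assume the following.

- The input $x$ is standard Gaussian. For a fixed set $S$, the coordinates $x_{S^c}$ are independent of $(x_S,y)$. The label has finite moments of all orders.
- The law of $(x_S,y)$, the function $\ell$, the number of steps $T$ and all optimizer hyperparameters are independent of $d$. Moreover, $\epsilon>0$.

The **reference run** $(W_t^\star,a_t^\star)$ uses the same optimizer with population gradients. Its columns outside $S$ remain zero, so it does not depend on $d$.

**Theorem 4.4 (Irrelevant inputs are suppressed).** *Let $p\ge1$. Suppose $\Psi(z,a,y)=\nabla_{(z,a)}\ell(z,a,y)$ has polynomial growth. Suppose also that, for each $t<T$, it is almost surely continuous in $(z,a)$ at $(W^\star_tx,a^\star_t,y)$. If $B/d^{1/p}\to\infty$, then AdamWPower satisfies*
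$$\|W_T-W_T^\star\|_F+\|a_T-a_T^\star\|\to0\quad\text{in probability}.$$

Whether the reference run learns the target is a question in fixed dimension. We settle it in two cases.

**Corollary 4.5 (Separation at default hyperparameters).** *Fix $p>1$, $\delta>0$ and momentum parameters satisfying Assumption 3.2. Let $\theta$ be a unit vector whose support and nonzero entries do not depend on $d$. Consider either (R), or logistic regression from $w_0=0$ with standard Gaussian inputs and $\mathbb P(y=\pm1\mid x)=(1+e^{\mp\langle\theta,x\rangle})^{-1}$.*

**(a)** *For every fixed $\epsilon>0$, AdamWPower with $\lambda=0$ and a suitable constant learning rate attains $\|w_T-\theta\|\le\delta$ from $O(d^{1/p})$ samples, with probability at least $0.99$. The hidden constant also depends on $\theta,\delta,\epsilon$.*

**(b)** *AdamW with $N\le cd/\log d$ has $\|w_T-\theta\|\ge0.9$ with probability at least $0.99$. This holds for every admissible $\epsilon,\lambda,(\eta_t)$ and every batch size, with $B\ge C\log d$ required in the logistic case.*

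Both proofs are in Appendix C.

### 4.5 Compatibility with Muon

Muon (Jordan et al., 2024) replaces the momentum matrix $M$ by its polar factor $UV^\top$, computed from the compact SVD. Its practical form applies a fixed number of Newton–Schulz steps to $M/(\|M\|_F+\epsilon)$. **MuonPower** forms $M$ from the powered gradients.

At $p=1$, the classical span argument applies. If $W_0=0$, all rows of $W_T$ lie in the span of the inputs. For Gaussian inputs, their largest squared cosine with a fixed direction therefore has expectation at most $N/d$. Powering removes this obstruction.

**Proposition 4.6.**

**(a)** *Theorem 4.4 remains valid when $W$ is trained by the practical form of MuonPower.*

**(b)** *Let $p$ be an odd positive integer, let $x$ have any density on $\mathbb R^d$, and let $y=\Pi x$ for a signed permutation matrix $\Pi$. Take one unit step of exact MuonPower on $\frac12\|Wx-y\|^2$ from $W_0=0$. Almost surely, $W_1=\Pi$ if and only if $\binom{B+p-1}{p}\ge d$.*

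Part (b) is an exact algebraic instance of the $B^p$ law, and it allows arbitrarily correlated inputs. The proof is in Appendix C.

## 5 Conclusion

In one-pass sparse regression, a fixed gradient power $p>1$ gives a polynomial gain over tuned AdamW, and we have determined that gain up to logarithms. It comes from suppressing noisy coordinates below the level $\epsilon$, and it persists under Gaussian mini-batch noise.

The barrier assumes independent input coordinates and fixed momentum parameters. For general networks it bounds the alignment of individual neurons, rather than the test loss. The results do not predict a best finite power for language models, or the benefit of $p<1$ at very large batches. They do suggest a direct experiment: any part of GradPower's gain that is due to this mechanism should vanish as $\epsilon\to0$.

## References

- Baiesi, M. (2019). Power gradient descent. arXiv:1906.04787.
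- Barzilai, D., Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Donoho, D., Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning*.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Kivinen, J., Warmuth, M., Auer, P. (1997). The Perceptron algorithm versus Winnow. *Artificial Intelligence*.
- Levy, D., Duchi, J. (2019). Necessary and sufficient geometries for gradient methods. *NeurIPS*.
- Li, Z., Zhang, Y., Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*.
- Loshchilov, I., Hutter, F. (2019). Decoupled weight decay regularization. *ICLR*.
- Lu, Y., Fan, D., Zhang, S., Tian, Y. (2026). PowerStep. arXiv:2605.10335.
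- McCandlish, S., et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*.
- Ng, A. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*.
- Smirnova, M., Kravatskiy, A. (2026). Sign compression for Muon. arXiv:2607.29674.
- Wang, J., Wang, M., et al. (2025). GradPower: Powering gradients for faster language model pre-training. arXiv:2505.24275.
- Warmuth, M., Kotłowski, W., Jones, M., Amid, E. (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv preprint.
- Yuan, Y., Li, M., Liu, J., Tomlin, C. (2016). On the Powerball method for optimization. arXiv:1603.07421.

---

# Appendix

## A Proofs in Section 4.2

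Given the gradient magnitudes, the displacement of a coordinate is linear in the gradient signs. For fixed signals these signs are independent, so the displacement spreads over many coordinates. The signals and the tuning have only $O(N)$ degrees of freedom, which makes the conclusion uniform.

### A.1 Key Lemmas

**Normalization.** Unrolling Algorithm 1 gives $w_T=\gamma_0w_0-\Delta$, where
$$\Delta=\sum_{t=1}^T\gamma_tu_t,\qquad \gamma_t=\eta_t\prod_{\tau>t}(1-\lambda\eta_\tau)\ge0,\qquad \gamma_0=\prod_{\tau}(1-\lambda\eta_\tau)\ge0.$$
If $\gamma=(\gamma_1,\dots,\gamma_T)$ vanishes, (3) is immediate. Otherwise, set
$$b_t=\frac{r_t}{\max_\tau\|r_\tau\|},\qquad \nu=\frac{\gamma}{\|\gamma\|},\qquad \omega=\frac{\sigma^p}{\sigma^p+\epsilon},\qquad H=\omega\|\gamma\|.$$

More generally, call $\pi=(b,\nu,\omega)$ a *parameter* if $0<\|b_t\|\le1$, $\nu$ is a nonnegative unit vector, and $\omega\in(0,1]$. Write $\Lambda(\pi)=1/\min_t\|b_t\|$, and define
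$$z_{t,i}=\langle X_{t,i},b_t\rangle,\qquad V_{t,i}=\mathrm{EMA}_{\beta_2}(|z_{1:t,i}|^{2p}),$$
$$U_{t,i}=\frac{\mathrm{EMA}_{\beta_1}(\varphi_p(z_{1:t,i}))}{\omega\sqrt{V_{t,i}}+1-\omega},\qquad F_i=\sum_t\nu_tU_{t,i}.$$
For the parameter of the actual run, $z_{t,i}=g_{t,i}/\sigma$, $u_{t,i}=\omega U_{t,i}$ and $\Delta_i=HF_i$.

Let $q=\beta_1/\sqrt{\beta_2}<1$, with $q=0$ if $\beta_1=0$. Put $\tilde\nu_\tau=\sum_{t\ge\tau}q^{t-\tau}\nu_t$. Young's inequality gives $\|\tilde\nu\|\le1/(1-q)$.

**Lemma A.1 (Linearity in the signs).** *Fix a coordinate and omit its index. Then $F=\sum_\tau A_\tau\operatorname{sign}(z_\tau)$, where the coefficients depend only on $\pi$ and $|z_1|,\dots,|z_T|$. They satisfy*
$$\frac{(1-\beta_1)\nu_\tau|z_\tau|^p}{\max\{1,\sqrt{V_\tau}\}}\le A_\tau\le C\tilde\nu_\tau\min\big\{\omega^{-1},\max\{1,|z_\tau|^p\}\big\}.$$
*Moreover, $|U_t|\le C\min\{\omega^{-1},\max\{1,\|z\|_\infty^p\}\}$.*

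*Proof.* Let $\alpha_{t\tau}$ be the weight of index $\tau$ in the first-moment average at time $t$. Then $A_\tau=\sum_{t\ge\tau}\nu_tA_{t\tau}$, where
$$A_{t\tau}=\frac{\alpha_{t\tau}|z_\tau|^p}{\omega\sqrt{V_t}+1-\omega}.$$
Keeping only $t=\tau$ gives the lower bound.

For the upper bounds, use $\alpha_{t\tau}\le\beta_1^{t-\tau}$ and $V_t\ge(1-\beta_2)\beta_2^{t-\tau}|z_\tau|^{2p}$. These give
$$A_{t\tau}\le\frac{q^{t-\tau}}{\sqrt{1-\beta_2}}\cdot\frac{|z_\tau|^p}{\omega|z_\tau|^p+1-\omega}.$$
The last fraction is at most $\omega^{-1}$ and at most $\max\{1,|z_\tau|^p\}$. Summing over $t$ with weights $\nu_t$ bounds $A_\tau$. Summing over $\tau$ bounds $|U_t|$. ∎

**Lemma A.2 (A fixed parameter).** *Let $N\le d$. Fix a deterministic parameter $\pi$, signs $\varsigma_i\in\{\pm1\}$, a unit vector $v$, and $k,J\ge1$. There are constants $c_1,c_2>0$ such that:*

1. *With probability at least $1-e^{-c_1d}$, at least $2c_1d$ coordinates satisfy $\varsigma_iF_i\ge c_2\Lambda(\pi)^{-p}$.*
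2. *With probability at least $1-2e^{-J}$,*
$$\Big|\sum_iv_iF_i\,\mathbf 1\{\max_t|z_{t,i}|\le k\}\Big|\le C\min\{k^{(p-1)_+},\omega^{-1}\}\sqrt J.$$
3. *With probability at least $1-6e^{-J}$, at most $J$ pairs $(t,i)$ satisfy $|z_{t,i}|\le\|b_t\|d^{-3}$.*

*Proof.* Since $\pi$ is deterministic, the $z_{t,i}$ are independent and symmetric, with sub-Gaussian norm at most $C\|b_t\|$. Given their magnitudes, their signs are independent and uniform.

*Part 1.* Fix $i$ and let $E_\tau=\{|z_\tau|\ge\|b_\tau\|/2,\ V_\tau\le C_1\}$. By Paley–Zygmund, the first condition has probability at least some constant $2c$. Since $\mathbb EV_\tau\le C$, a large $C_1$ gives $\mathbb P(E_\tau)\ge c$.

The variable $\sum_\tau\nu_\tau^2\mathbf 1_{E_\tau}$ lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. This event depends only on the magnitudes. On it, Lemma A.1 gives $\|A\|\ge c'\Lambda(\pi)^{-p}$.

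Given the magnitudes, $F$ is symmetric, with second moment $\|A\|^2$ and fourth moment at most $3\|A\|^4$. Hence $\varsigma_iF\ge\|A\|/2$ with conditional probability at least $3/32$. The coordinates are independent, so a Chernoff bound proves the claim.

*Part 2.* Let $G=\min\{k^{(p-1)_+},\omega^{-1}\}$, and let $Y_i$ be $F_i$ times its indicator. When the indicator is one, Lemma A.1 gives $A_\tau\le CG\tilde\nu_\tau\max\{1,|z_\tau|\}$. Average first over the signs and then over the magnitudes. For every real $x$,
$$\mathbb Ee^{xY_i}\le\prod_\tau\mathbb E\cosh\big(CxG\tilde\nu_\tau\max\{1,|z_\tau|\}\big)\le e^{C'x^2G^2}.$$
The last step uses $\cosh(a\max\{1,|z|\})\le\cosh(a)\cosh(az)$ and $\|\tilde\nu\|\le C$. By independence, $\sum_iv_iY_i$ obeys the same moment generating function bound, which gives the tail estimate.

*Part 3.* Some entry of $b_t/\|b_t\|$ has magnitude at least $B^{-1/2}$. Thus $z_{t,i}/\|b_t\|$ has density at most $K_0\sqrt B$. The count is a sum of independent indicators with mean at most $2K_0T\sqrt B\,d^{-2}\le1$. Its exponential moment is at most $e^{e-1}<6$, and Markov's inequality applies. ∎

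**Lemma A.3 (All parameters at once).** *Suppose $N\log d\le c_*d$ for a small constant $c_*$. With probability at least $1-d^{-10}$, every run with $\gamma\ne0$ and $\Lambda^{2p}\le d$ satisfies*
$$\|w_T\|\ge cH\Lambda^{-p}\sqrt d,\tag{4}$$
$$|\langle\Delta,v\rangle|\le CH\sqrt{\Gamma N\log d}\quad\text{for }v\in\{\theta,\ w_0/\|w_0\|\},\tag{5}$$
$$\|\Delta\|_\infty\le CH\sqrt{T\kappa^p}.\tag{6}$$

*Proof.* Bound (6) follows directly from Lemma A.1, since $\sum_\tau\tilde\nu_\tau\le C\sqrt T$. We prove the other two in three steps.

**Step 1: a net.** Let $\varrho=d^{-L}$, where the integer constant $L$ is chosen in Step 2. The pairs $(b,\nu)$ with $\|b_t\|\ge d^{-1/(2p)}$ form a subset of $[-1,1]^{N+T}$. Choose one such pair from each occupied cube of side $\varrho$, and let $\omega$ range over $\{\varrho,2\varrho,\dots,1\}$. This gives a deterministic net of at most $e^{CN\log d}$ parameters.

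Set $\varsigma_i=-\operatorname{sign}(w_{0,i})$, choosing either sign when $w_{0,i}=0$. Take $J=C'N\log d$ with $C'$ large. Then take $c_*$ small enough that $J\le c_1d$. Apply Lemma A.2 to every net point, to both choices of $v$, and to every integer $k\le d+2$.

By Bernstein's inequality and a union bound over at most $d^2$ columns, we also have
$$\|X_{t,i}\|\le C\sqrt{B+\log d}\le d\quad\text{for all }t,i\tag{7}$$
with probability at least $1-d^{-11}$. All these events hold together with probability at least $1-d^{-10}$.

**Step 2: rounding.** Round the actual parameter $\pi$ to a net point $\pi'$, with $\omega$ rounded upward. Primes denote quantities at $\pi'$. By (7), $|z_{t,i}|,|z'_{t,i}|\le d$ and $|z_{t,i}-z'_{t,i}|\le d^2\varrho$.

An average and a root mean square are both $1$-Lipschitz in the maximum norm. Hence the numerator and denominator of $U_{t,i}$ each change by at most $Cd^p(d^2\varrho)^{\min\{p,1\}}$.

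Call $(t,i)$ *exceptional* if $\omega'>1/2$ and $|z'_{t,i}|\le\|b'_t\|d^{-3}$. There are at most $J$ exceptional pairs.

- At a non-exceptional pair, the denominator of $U'_{t,i}$ is at least $cd^{-3p-1/2}$, and its numerator has magnitude at most $d^p$. A large $L$ therefore gives $|U_{t,i}-U'_{t,i}|\le d^{-4}$.
- At an exceptional pair, $\omega,\omega'\ge1/4$. Lemma A.1 gives $|U_{t,i}|,|U'_{t,i}|\le C$.

Replacing $\nu$ by $\nu'$ changes $F_i$ by at most $CT\varrho d^p$. Enlarging $L$ if necessary, we obtain $\Lambda(\pi')\le2\Lambda$ and
$$|F_i-F_i'|\le d^{-2}+C\sum_{t:\,(t,i)\text{ exceptional}}\nu'_t.\tag{8}$$

**Step 3: transfer.** At least $2c_1d-J\ge c_1d$ coordinates satisfy Lemma A.2(1) at $\pi'$ and belong to no exceptional pair. Since $\Lambda^{-p}\ge d^{-1/2}$, (8) gives $\varsigma_iF_i\ge c\Lambda^{-p}$ on these coordinates. By the choice of $\varsigma_i$, the terms $\gamma_0w_{0,i}$ and $-HF_i$ do not cancel. This proves (4).

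Next take $k=\lceil\sqrt\kappa\rceil+1$. Every indicator in Lemma A.2(2) equals one at $\pi'$. Also $k\le3\sqrt\kappa$ and $1/\omega'\le1+\epsilon/\sigma^p$. Thus $|\sum_iv_iF'_i|\le C\sqrt{\Gamma J}$.

Finally, $\sum_{t,i}v_i^2(\nu_t')^2\le1$. Cauchy–Schwarz and (8) give
$$\sum_i|v_i||F_i-F'_i|\le1+C\sqrt J.$$
Since $\Gamma\ge1$, this proves (5). ∎

### A.2 Proof of Theorem 4.2

The bound on $\kappa$ follows from (7), which needs only $N\le d$. If $N\log d>c_*d$ or $\Lambda^{2p}>d$, then (3) is trivial for a large $C$.

Otherwise, (4) and (5) give $|\langle\Delta,v\rangle|\le E\|w_T\|$ for both choices of $v$, where
$$E=C\Lambda^p\sqrt{\Gamma N\log d/d}.$$
We may assume $E\le1$. Then
$$\gamma_0\|w_0\|=\big\langle w_T+\Delta,\ w_0/\|w_0\|\big\rangle\le2\|w_T\|.$$
Consequently,
$$|\langle w_T,\theta\rangle|\le\gamma_0|\langle w_0,\theta\rangle|+|\langle\Delta,\theta\rangle|\le\big(2|\cos(w_0,\theta)|+E\big)\|w_T\|.$$
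Squaring proves (3). ∎

## B Proofs in Section 4.3

Throughout this appendix, $\sigma=B^{-1/2}$ and $e_t=w_t-\theta$.

### B.1 Key Lemma

**Lemma B.1 (Law of a gradient coordinate).** *Fix $w$ in (R). Put $e=w-\theta$, $R=\sqrt{1+\|e\|^2}$ and $\mu=e_i/R$. Then*
$$g_i=\mu Q+\sigma\sqrt{1-\mu^2}\,Z,\tag{9}$$
*where $Q$ is the average of $B$ independent absolute standard Gaussians, and $Z\sim\mathcal N(0,1)$ is independent of $Q$. If $p\ge1$, then $\mathbb E\varphi_p(g_i)$ has the sign of $\mu$, and for $n\ge2$,*
$$|\mathbb E\varphi_p(g_i)|\ge c|\mu|(|\mu|+\sigma)^{p-1},\qquad \|\varphi_p(g_i)\|_{L^n}\le Cn^{p/2}(|\mu|+\sigma)^p.$$

*Proof.* For sample $j$, let $\zeta_j=(\langle e,x_j\rangle-\xi_j)/R$. Gaussian regression gives $x_{j,i}=\mu\zeta_j+\sqrt{1-\mu^2}\,\zeta'_j$, where $\zeta'_j$ is standard Gaussian and independent of $\zeta_j$. Multiplying by $\operatorname{sign}(\zeta_j)$ and averaging proves (9). The moment bound follows from Gaussian moment bounds.

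For the drift, assume $\mu\ge0$ by symmetry. If $a\ge0$ and $Y$ is symmetric, then
$$\mathbb E\varphi_p(a+Y)=\tfrac12\mathbb E\big[\varphi_p(|Y|+a)-\varphi_p(|Y|-a)\big]\ge\tfrac12\mathbb E\big[a(a+|Y|)^{p-1}\big].$$
Apply this given $Q$, with $a=\mu Q$ and $Y=\sigma\sqrt{1-\mu^2}Z$. Since $\mathbb EQ=\sqrt{2/\pi}$ and $\mathbb EQ^2\le1$, the event $\{Q\ge1/2,\ |Z|\ge1\}$ has probability at least $c$. On it, $a\ge\mu/2$ and $a+|Y|\ge\max\{\mu,\sigma\}/2$. ∎

### B.2 Proof of Theorem 4.3(a)

Let $\mu_{t,i}$ be the value of $\mu$ at $w_{t-1}$. We intersect two events, whose total failure probability is at most $d^{-8}$.

First, Gaussian concentration gives $Q\le1+C\sqrt{\log d/B}$ and $|Z|\le C\sqrt{\log d}$ in (9), for all steps and coordinates. Since $|\mu_{t,i}|\le1$, this implies
$$Bg_{t,i}^2\le C(B\mu_{t,i}^2+\log d).\tag{10}$$
Second, Lemma A.3 holds at every horizon $t\le T$.

Set $\kappa_*=C_2(\log d+B\|\theta\|_\infty^2)$ with $C_2$ large. We show by induction that $Bg_{t,i}^2\le\kappa_*$ for all $t,i$. Suppose this holds through step $t\ge0$. Either $w_t=0$, or (4) and (6) apply. In both cases,
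$$\|w_t\|_\infty^2\le C\,\frac{T\kappa_*^p}{d}\,\|w_t\|^2.$$
At $w_t$ we have $R\ge\max\{1,\|w_t\|/\sqrt2\}$. Hence $\mu_{t+1,i}^2\le2\|\theta\|_\infty^2+CT\kappa_*^p/d$. By (10),
$$Bg_{t+1,i}^2\le\frac{\kappa_*}{2}+C\kappa_*\,\frac{N\kappa_*^{(p-1)_+}}{d}\le\kappa_*,$$
where the last step uses the hypothesis of the theorem.

Thus $\kappa\le\kappa_*$. For a small enough constant in the hypothesis, (4) and (5) give $\cos^2(w_T,\theta)\le0.1$. Finally, $\|w_T-\theta\|^2\ge1-\cos^2(w_T,\theta)\ge0.9$. ∎

### B.3 Proof of Theorem 4.3(b)

**The schedule.** We use $K=\lceil\log_2(2\sqrt s/\delta)\rceil\le C\log d$ stages, indexed by $k=0,\dots,K-1$. Each stage halves a bound on the largest error coordinate. Set
$$\rho_k=2^{-k},\qquad \delta_0=\min\Big\{\sigma,\frac{\delta}{4\sqrt d}\Big\},\qquad L=C_3(\log d)^{(p+1)/2}.$$
Then $\delta_0\le\delta/(4\sqrt s)\le\rho_K\le\delta/(2\sqrt s)$. Each stage has length
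$$T_0=\Big\lceil C_4L^2K^2\Big(1+\frac{d\sigma^2}{\delta^2}\big(1+\rho_K/\sigma\big)^{2-2p}\Big)\Big\rceil.$$
The total $T=KT_0$ satisfies the stated bound. In stage $k$, use
$$\epsilon=2^pLT_0,\qquad \eta_t=\epsilon(1-\beta_1^t)\alpha_k,\qquad \alpha_k=\frac{C_0(\rho_k+\sigma)^{1-p}}{T_0}.$$
We choose $C_0$ and $C_3$ large, and then $C_4$ large.

**Fluctuations.** Fix a coordinate $i$, and omit it from $e_t$ and $h_t$. Put
$$l_k=\min\{|\theta_i|,\rho_k\},\qquad G_k=(l_k+\sigma)^p.$$
For a step $t$ in stage $k$, let $D_t$ be the conditional mean of $h_t$ given the past. Define the predictable indicator $I_t=\mathbf 1\{|e_{t-1}|\le2l_k+\delta_0\}$. Lemma B.1 bounds the conditional $L^n$ norm of $I_th_t$ by $Cn^{p/2}G_k$.

Martingale differences $Y_t$ satisfy $\|\sum_tY_t\|_{L^n}^2\le(n-1)\sum_t\|Y_t\|_{L^n}^2$ for $n\ge2$ (Rio, 2009). Take $n$ to be a large multiple of $\log d$, and note that $T\le d^4$. Markov's inequality and a union bound give, with probability at least $1-d^{-8}$,
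$$I_t|h_t|\le LG_k,\qquad I_t|D_t|\le LG_k,\qquad \Big|\sum_{a<t\le b}I_t(h_t-D_t)\Big|\le L\sqrt{T_0}\,G_k.\tag{11}$$
These bounds hold for all coordinates, all steps and all intervals within a stage. We work on this event.

**Removing momentum and the denominator.** Suppose $I_t=1$ at all steps up to $b$, which lies in stage $k$. Then $\sqrt{\hat v_t}\le2^pL=\epsilon/T_0$. Writing $m_t=(1-\beta_1^t)\hat m_t$ and $m_0=0$, the steps in this stage satisfy
$$e_t-e_{t-1}=-\alpha_km_t\big(1+O(1/T_0)\big).$$
We have $G_{k-j}\le2^{pj}G_k$ and $\beta_1^{T_0}\le2^{-p-1}$. Hence $|m_t|\le CLG_k$ from the start of the stage up to $b$. Moreover,
$$m_t=h_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1}).$$
Summing this identity and using (11) gives, for $a<b$ within the stage,
$$\Big|e_b-e_a+\alpha_k\sum_{a<t\le b}D_t\Big|\le f_k,\qquad \alpha_k|D_t|\le f_k,\qquad f_k:=C\alpha_kL\sqrt{T_0}\,G_k.\tag{12}$$
Since $l_k\le\rho_k$ and $\rho_K\le\rho_k$, the choice of $T_0$ ensures
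$$f_k\le\frac{CC_0L}{\sqrt{T_0}}\Big(l_k+\sigma(1+\rho_K/\sigma)^{1-p}\Big)\le\frac{l_k+\delta_0}{16K}.\tag{13}$$

Equation (12) has the following consequence:
$$x\ge0\ \text{ and }\ e_a\le x\quad\Longrightarrow\quad e_b\le x+2f_k.\tag{14}$$
To see this, apply (12) from the last time in $[a,b]$ at which the error is at most $x$. Every subsequent drift $D_t$, except possibly the first, is nonnegative by Lemma B.1. The same implication holds for $-e$.

**Induction over stages.** We claim that at the start of stage $k$, every coordinate satisfies
$$|e|\le\min\Big\{\rho_k,\ |\theta_i|+\frac{k(|\theta_i|+\delta_0)}{8K}\Big\}.\tag{15}$$
This holds for $k=0$. Assume it at stage $k$.

Apply (14) one step at a time. Throughout the stage, $|e_t|$ exceeds its starting value by at most $2f_k$. By (13),
$$2f_k\le\min\Big\{\frac{\rho_k}{4},\ \frac{|\theta_i|+\delta_0}{8K}\Big\}.$$
Thus $|e_t|\le2l_k+\delta_0$, and the indicators remain one. This also proves the second bound in (15) for $k+1$. Summing over coordinates shows that $\|w_t-\theta\|\le2+\sqrt d\,\delta_0$, so $R\le3$ throughout the stage.

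Suppose $e_t>\rho_k/4$ during the whole stage. Lemma B.1 then gives $\alpha_k\sum_tD_t\ge cC_0\rho_k\ge2\rho_k$. By (12), the final error is at most $\rho_k+f_k-2\rho_k<0$, a contradiction. Hence the error is at most $\rho_k/4$ at some time, and (14) bounds its final value by $\rho_k/2$. The same argument applies to $-e$. This completes the induction.

After stage $K-1$, the error is at most $\rho_K$ on the support of $\theta$ and at most $\delta_0$ elsewhere. Therefore $\|w_T-\theta\|^2\le s\rho_K^2+d\delta_0^2\le\delta^2$. ∎

## C Proofs in Sections 4.4 and 4.5

### C.1 Proof of Theorem 4.4

We prove by induction that the parameters and the powered gradients converge to their reference values in Euclidean norm, in probability. Suppose this holds through step $t-1$. Let $g_t$ be the mini-batch gradient of all parameters, flattened into a vector. Let $\bar g_t$ be its conditional mean, and let $g_t^\star$ be the reference gradient.

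The functions $1,x_1,\dots,x_d$ are orthonormal. Bessel's inequality gives
$$\|\bar g_t-g_t^\star\|\le\big\|\Psi(W_{t-1}x,a_{t-1},y)-\Psi(W^\star_{t-1}x,a^\star_{t-1},y)\big\|_{L^2(x,y)}.$$
The $L^2$ norm of $(W_{t-1}-W^\star_{t-1})x$ equals the Frobenius distance between the two matrices. Polynomial growth gives uniform integrability on bounded parameter sets, uniformly in $d$. The continuity assumption therefore shows that the right side tends to zero in probability.

Each coordinate of $g_t-\bar g_t$ is an average of $B$ conditionally independent centered variables. On a bounded parameter set, their $2p$-th moments are uniformly bounded. The Marcinkiewicz–Zygmund inequality gives, on such a set,
$$\mathbb E\big[\|g_t-\bar g_t\|_{2p}^{2p}\mid\text{past}\big]=O(dB^{-p})\to0.$$
Since $\|\cdot\|_{2p}\le\|\cdot\|$, we conclude that $\|g_t-g_t^\star\|_{2p}\to0$ in probability. By the mean value theorem and Hölder's inequality,
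$$\|\varphi_p(g_t)-\varphi_p(g_t^\star)\|\le p\big(\|g_t\|_{2p}+\|g^\star_t\|_{2p}\big)^{p-1}\|g_t-g_t^\star\|_{2p}\to0.$$

Finally, entrywise,
$$|u_t-u_t^\star|\le\Big(\frac1\epsilon+\frac{|\hat m^\star_t|}{\epsilon^2}\Big)\sum_{\tau\le t}|h_\tau-h_\tau^\star|.$$
The reference momentum is bounded independently of $d$, so the parameters converge at step $t$. ∎

### C.2 Proof of Corollary 4.5

**(a)** Both losses satisfy the hypotheses of Theorem 4.4. For (R), the required continuity holds because $y$ has a density given $x$.

On the support of $\theta$, each population loss $\mathcal L$ is convex and coercive, has the unique minimizer $\theta$, and has a bounded Lipschitz gradient. Constants in this part may also depend on $\theta,\delta,\epsilon$.

With constant learning rate $\eta$, the reference run moves $O(\eta)$ per step. The map $\varphi_p\circ\nabla\mathcal L$ is Lipschitz, and the EMA weights decay geometrically. Hence $\hat m_t=h_t+O(\eta)$ and $\sqrt{\hat v_t}=|h_t|+O(\eta)$, uniformly in $t$. Smoothness gives
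$$\mathcal L(w^\star_t)\le\mathcal L(w^\star_{t-1})-\eta\sum_i\frac{|\partial_i\mathcal L(w^\star_{t-1})|^{p+1}}{|\partial_i\mathcal L(w^\star_{t-1})|^p+\epsilon}+C\eta^2.$$

Choose $\delta'>0$ so that excess loss at most $2\delta'$ implies $\|w-\theta\|\le\delta/2$. By convexity and coercivity, the gradient norm is bounded below wherever the excess loss is at least $\delta'$. For small $\eta$, each step in that region lowers the loss by at least $c\eta$, and no step raises it by more than $\delta'$.

After a fixed number $T$ of steps, therefore, $\|w_T^\star-\theta\|\le\delta/2$. Theorem 4.4 holds along every sequence with $B/d^{1/p}\to\infty$. Thus $B=\lceil Cd^{1/p}\rceil$, with $C$ large enough, gives the claim.

**(b)** For (R), apply Theorem 4.3(a) with $p=1$.

For the logistic loss, every entry of $r_t$ has magnitude at most one. Its magnitude is at least $1/2$ whenever $y\langle w_{t-1},x\rangle\le0$. This event has conditional probability at least the Bayes error, which is a positive absolute constant because $\|\theta\|=1$.

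If $B\ge C\log d$, a Chernoff bound and a union bound give $c\sqrt B\le\|r_t\|\le\sqrt B$ for all $t\le T\le d$, with probability at least $1-d^{-10}$. Hence $\Lambda\le C$. Theorem 4.2 then gives $\cos^2(w_T,\theta)\le0.1$, which implies the claim. ∎

### C.3 Proof of Proposition 4.6

**(a)** The map $M\mapsto M/(\|M\|_F+\epsilon)$ is Lipschitz in Frobenius norm. A Newton–Schulz step has the form $Y\mapsto P(YY^\top)Y$ for a fixed polynomial $P$. It is Lipschitz on Frobenius balls, with a constant independent of $d$. Both maps preserve zero columns.

The reference run is therefore independent of $d$, and convergence of the powered gradients implies convergence of the updates. These are the only properties of the base optimizer used in Appendix C.1.

**(b)** The first gradient is $-\Pi X^\top X/B$. The map $\varphi_p$ commutes with signed permutations. Since $p$ is odd, the negative powered gradient is $B^{-p}\Pi K$, where
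$$K_{ij}=\langle X_i,X_j\rangle^p=\langle X_i^{\otimes p},X_j^{\otimes p}\rangle$$
and $X_i\in\mathbb R^B$ is the $i$-th column of the batch.

The tensors $v^{\otimes p}$ span the space of symmetric $p$-tensors, whose dimension is $D=\binom{B+p-1}{p}$. If $D<d$, then $K$ is singular. Hence $W_1$ is singular and differs from $\Pi$.

If $D\ge d$, some choice of columns makes the tensors $X_i^{\otimes p}$ linearly independent. Thus $\det K$ is a nonzero polynomial in the entries of $X$, and it is almost surely nonzero because $X$ has a density. The Gram matrix $K$ is then positive definite, so the polar factor of $\Pi K$ is exactly $\Pi$. ∎
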